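\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Schur Stability of Matrix Segments via Test Matrices of Minimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust Schur stability of a segment of real $n\times n$ matrices whose endpoints differ by a matrix of rank at most $r$. A theorem of Y{\i}lmaz decides this property from the real eigenvalues of three matrices of orders $n$, $n$ and $n(n-1)$. We replace them by matrices of orders $r$, $r$ and $r(n-1)$, and we prove two lower bounds. The total order $r(n+1)$ is exactly minimal among rational constructions whose eigenvalues give the stability margin. Any rational eigenvalue test, even one that only answers yes or no, has total order at least $rn-2$. The second bound rests on an exact count: the largest possible number of stability intervals on such a segment is $rn/2+1$ for even $r$ and $\lceil rn/2\rceil$ for odd $r$. Without a rank restriction it is $\lfloor n^2/2\rfloor+1$.
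\end{abstract}

\noindent\textbf{Keywords:} Matrix segment $\cdot$ Schur stability $\cdot$ Bialternate product $\cdot$ Stability intervals $\cdot$ Lower bounds

\section{Introduction}

A real square matrix $A$ is Schur stable, or simply stable, when its spectral radius $\rho(A)$ is less than $1$. Equivalently, every solution of $x_{t+1}=Ax_t$ tends to zero. The stable matrices do not form a convex set. A system whose matrix is only known to lie between two stable matrices therefore needs a separate test.

The classical tests ask whether certain auxiliary matrices have eigenvalues on a real half-line. Soh \cite{Soh} obtained one from Kronecker products, and the guardian maps of Saydy, Tits and Abed \cite{STA} give a general framework. Y{\i}lmaz \cite[Theorem 2.8]{Y} used the bialternate product to obtain a test with two matrices of order $n$ and one of order $n(n-1)$. When the endpoints differ by a matrix of rank one, the last order drops to $n(n-1)/2$ \cite[Lemma 3.3]{Y}. Smaller matrices are known for special families. Order $n-1$ suffices for a segment of polynomials \cite{AB}. Block versions of the bialternate sum and product lower the order for integral control and for singularly perturbed systems \cite{MD,GSD97,GSD99}. We know of no earlier lower bound for the order of such tests.

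A related question is how many stability intervals a line of matrices can contain. Counting the parameters at which an eigenvalue meets the stability boundary gives upper bounds that are quadratic in $n$ \cite{HS,GP}. For a direction of rank one the sharp bound is $\lceil n/2\rceil$ \cite{GP,BMM}. Lines with about $n/2$ intervals of Hurwitz stability are constructed in \cite{DCH}.

Our aim is to find how small the test matrices can be when the difference of the endpoints has rank at most $r$. In Section \ref{sec2} we improve the theorem of \cite{Y} to orders $r$, $r$ and $r(n-1)$. For $n=100$ and $r=2$, the largest matrix then has order $198$ instead of $9900$. This reduction is elementary, and its idea is close to the block constructions of \cite{MD,GSD99}. Most of the work goes into showing that little or nothing more can be saved. Section \ref{sec3} determines the maximal number of stability intervals for all $n$ and $r$. Section \ref{sec4} uses the extremal segments to show that every rational eigenvalue test has total order at least $rn-2$. It also shows that the full $r(n+1)$ is needed if the eigenvalues are to give the stability margin.

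Unless stated otherwise, $n\ge2$ and $1\le r\le n$. For $A_1,A_2\in\R^{n\times n}$ we write
\[
A=A_2,\qquad B=A_1-A_2,\qquad C(\alpha)=\alpha A_1+(1-\alpha)A_2=A+\alpha B,
\]
and we assume $\rank B\le r$. The segment $[A_1,A_2]$ is stable if $C(\alpha)$ is stable for all $\alpha\in[0,1]$. When $A$ is stable, the \emph{stability margin} is
\[
\alpha_*=\inf\{\alpha>0:\ \rho(C(\alpha))\ge1\}\in(0,\infty].
\]

\section{Schur stability of convex combinations of two matrices with rank $r$ difference}\label{sec2}

Choose a basis of $\R^n$ whose last $n-r$ vectors lie in $\ker B$. Since similarity preserves eigenvalues, we may assume in this section that the last $n-r$ columns of $B$ are zero. We also assume that $A$ is stable. The first lemma below handles the eigenvalues $\pm1$, and the second handles the rest of the unit circle.

Let $K_\pm$ be the leading $r\times r$ block of $\pm(I\mp A)^{-1}B$.

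\begin{lemma}\label{lem:K}
$\det[I\mp C(\alpha)]=\det[I\mp A]\,\det[I-\alpha K_\pm]$.
\end{lemma}
\begin{proof}
We have $I\mp C(\alpha)=(I\mp A)\bigl(I\mp\alpha(I\mp A)^{-1}B\bigr)$. The second factor is block triangular, with diagonal blocks $I-\alpha K_\pm$ and $I$.
\end{proof}

\begin{definition}[\cite{Fuller}]
The bialternate product $X\cdot Y$ of two $n\times n$ matrices has rows and columns indexed by the pairs $i<j$ and $k<l$, and has entries
\[
(X\cdot Y)_{ij,kl}=\tfrac12\,(x_{ik}y_{jl}-x_{il}y_{jk}+y_{ik}x_{jl}-y_{il}x_{jk}).
\]
\end{definition}

This product is bilinear and symmetric. If $X$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then (see \cite{Fuller})
\[
\nu(X):=\det[I-X\cdot X]=\prod_{i<j}(1-\lambda_i\lambda_j).
\]
In particular $I-A\cdot A$ is invertible. Put
\[
G_1=2(I-A\cdot A)^{-1}(A\cdot B),\qquad G_2=(I-A\cdot A)^{-1}(B\cdot B).
\]
Let $\mathcal I_1$ be the set of pairs $k<l$ with $k\le r$, and let $\mathcal I_2\subset\mathcal I_1$ be the set of those with $l\le r$. Denoting submatrices by square brackets, define
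\[
M_r=\begin{bmatrix}0&I[\mathcal I_2,\mathcal I_1]\\ G_2[\mathcal I_1,\mathcal I_2]&G_1[\mathcal I_1,\mathcal I_1]\end{bmatrix}.
\]
Its order is $|\mathcal I_2|+|\mathcal I_1|=r(r-1)/2+rn-r(r+1)/2=r(n-1)$.

\begin{lemma}\label{lem:M}
$\nu(C(\alpha))=\nu(A)\,\det[I-\alpha M_r]$.
\end{lemma}
\begin{proof}
By bilinearity, $\nu(C(\alpha))=\nu(A)\det[I-\alpha G_1-\alpha^2G_2]$. Column $(k,l)$ of $A\cdot B$ is zero if $k>r$, and column $(k,l)$ of $B\cdot B$ is zero if $l>r$. So the columns of $G_i$ outside $\mathcal I_i$ vanish, and the last determinant equals
\[
\det\bigl[I-\alpha G_1[\mathcal I_1,\mathcal I_1]-\alpha^2G_2[\mathcal I_1,\mathcal I_2]\,I[\mathcal I_2,\mathcal I_1]\bigr].
\]
The matrix here is the Schur complement of the upper left identity block of $I-\alpha M_r$.
\end{proof}

With $\lambda_i$ now denoting the eigenvalues of $C(\alpha)$, set
\begin{equation}\label{eq:F}
F(\alpha)=\det[I-C(\alpha)]\,\det[I+C(\alpha)]\,\nu(C(\alpha))=\prod_{i\le j}(1-\lambda_i\lambda_j).
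\end{equation}
The two lemmas give $\deg F\le r(n+1)$, and they lead to the following test.

\begin{theorem}\label{thm:test}
Let $A_2$ be Schur stable and $\rank(A_1-A_2)\le r$. The segment $[A_1,A_2]$ is Schur stable if and only if
\begin{itemize}
\item[i)] the $r\times r$ matrices $K_+$ and $K_-$ have no eigenvalue in $[1,\infty)$,
\item[ii)] the $r(n-1)\times r(n-1)$ matrix $M_r$ has no eigenvalue in $[1,\infty)$.
\end{itemize}
Moreover, $1/\alpha_*$ is the largest positive eigenvalue of $\diag(K_+,K_-,M_r)$, and $\alpha_*=\infty$ if there is none.
\end{theorem}
\begin{proof}
By \eqref{eq:F}, $F$ has no zero in $[0,\alpha_*)$. If $\alpha_*<\infty$, continuity gives an eigenvalue $\lambda$ of $C(\alpha_*)$ with $|\lambda|=1$. Either $\lambda^2=1$, or $\bar\lambda$ is another eigenvalue and $\lambda\bar\lambda=1$. In both cases $F(\alpha_*)=0$. Thus $\alpha_*$ is the smallest positive zero of $F$. By Lemmas \ref{lem:K} and \ref{lem:M}, the zeros of $F$ are the reciprocals of the nonzero eigenvalues of $K_+$, $K_-$ and $M_r$. Finally, the segment is stable exactly when $\alpha_*>1$.
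\end{proof}

Stability of $A_1$ is not assumed. Also, $A\cdot A$ is the matrix of $Z\mapsto AZA^T$ on skew-symmetric matrices. Each required column of $G_1$ or $G_2$ can therefore be found from an $n\times n$ Stein equation $Z-AZA^T=W$, without forming $A\cdot A$.

\begin{example}
For $\gamma\ge0$ take
\[
A_1=\begin{bmatrix}0&0&0\\-\gamma&0&1\\2&0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad\text{so that}\quad
M_2=\begin{bmatrix}0&1&0&0\\-\gamma&\gamma&-2&-1\\2&-2&0&0\\0&0&-2&0\end{bmatrix}.
\]
With $u=\alpha(1-\alpha)\in[0,1/4]$ we find $\det[I-\alpha K_\pm]=1+(\gamma\mp2)u$ and $\det[I-\alpha M_2]=1-\gamma u-4u^2$. Condition i) always holds, and the segment is stable exactly when $\gamma<3$.
\end{example}

\section{Stability intervals of a matrix segment}\label{sec3}

The \emph{stability intervals} of $C$ are the connected components of $\{\alpha\in\R:\rho(C(\alpha))<1\}$. Define
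\[
\kappa(n,r)=\begin{cases}rn/2,& r\text{ even},\\ \lceil rn/2\rceil-1,& r\text{ odd}.\end{cases}
\]
The degree of $F$ alone would allow about $r(n+1)/2$ intervals. The true number is smaller, because some zeros of $F$ are used up by eigenvalues that escape to infinity.

\begin{lemma}\label{lem:upper}
There are at most $\kappa(n,r)+1$ stability intervals.
\end{lemma}
\begin{proof}
Suppose there are $k+1$ of them. Choose $\alpha_0<\beta_1<\alpha_1<\dots<\beta_k<\alpha_k$ with $\rho(C(\alpha_i))<1\le\rho(C(\beta_j))$. Multiplying $C$ by a number slightly larger than $1$ makes all these inequalities strict. Write $B=UV^T$ with $U,V\in\R^{n\times r}$. After a small perturbation, $V^TU$ is invertible. Then $B$ has $r$ nonzero eigenvalues, so at least $r$ eigenvalues of $C(\alpha)$ lie outside the closed unit disk when $|\alpha|$ is large. Moving the origin to $\alpha_0$ shows that $F$ is a nonzero polynomial of degree at most $r(n+1)$. It has at least $2k$ zeros in $(\alpha_0,\alpha_k)$.

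Suppose $a\in\R$ and $C(a)$ has $e$ eigenvalues on the unit circle, counted with multiplicity. We claim that $F$ vanishes at $a$ to order at least $e/2$. If $\zeta$ is such an eigenvalue, of multiplicity $m$, then the $m$ nearby eigenvalues of $C(\alpha)$ are $\zeta+O(|\alpha-a|^{1/m})$. For $\zeta=\pm1$ they give $m(m+1)/2$ factors of size $O(|\alpha-a|^{1/m})$ in \eqref{eq:F}, which contribute at least $m/2$ to the order. A nonreal pair $\zeta,\bar\zeta$ gives $m^2$ such factors, which contribute at least $m$. The claim follows.

The number of eigenvalues outside the closed disk is constant between zeros of $F$, and it changes by at most $e$ across $a$. Hence $F$ has at least $\lceil r/2\rceil$ zeros, with multiplicity, on each side of $[\alpha_0,\alpha_k]$. Therefore $2k+2\lceil r/2\rceil\le r(n+1)$, which means $k\le\kappa(n,r)$.
\end{proof}

To attain this bound we construct suitable characteristic polynomials by induction on $n$. Fix $r$ and allow any $n\ge r$, including $n=1$. Let
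\[
\mathcal V_n=\operatorname{span}_\R\{z^a\alpha^b:\ a\le n-1,\ b\le r,\ a+b\le n\},\qquad \mathcal P_n=z^n+\mathcal V_n .
\]
Let $\mathcal L_n$ be the space of real $n\times n$ pencils $A+\alpha B$ in which the last $n-r$ columns of $B$ vanish. The map $\Pi(C)=\det[zI-C(\alpha)]$ sends $\mathcal L_n$ to $\mathcal P_n$. Its differential is
\[
d\Pi_C(E)=-\operatorname{trace}\bigl(\adj(zI-C)\,E\bigr).
\]
Call $p\in\mathcal P_n$ \emph{realizable} if $p=\Pi(C)$ for some $C$ at which $d\Pi_C$ maps onto $\mathcal V_n$. By the implicit function theorem, the realizable polynomials form an open subset of $\mathcal P_n$.

Let $T_r$ be the Chebyshev polynomial, $T_r(\cos\theta)=\cos r\theta$. We start from a weighted cyclic shift, a device also used in \cite{DCH}.

\begin{lemma}\label{lem:cyc}
For $n\in\{r,r+1\}$, the polynomial $z^n+T_r(\alpha)$ is realizable.
\end{lemma}
\begin{proof}
Write $-T_r=w_1\cdots w_r$ with real linear factors, and put $w_n=1$ if $n=r+1$. Read indices modulo $n$ and define $C\in\mathcal L_n$ by $Ce_j=w_je_{j+1}$. Then
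\[
\Pi(C)=z^n+T_r,\qquad \adj(zI-C)=\sum_{m=0}^{n-1}z^{n-1-m}C^m .
\]
Any entry in column $j$ may be varied by a constant or by a multiple of $w_j$. Hence, for $1\le l\le n$, the image of $d\Pi_C$ contains $z^{n-l}W$ whenever $W$ is a product of $l-1$ or of $l$ consecutive weights.

We claim that for $m\le n-1$ the products $W_i=w_i\cdots w_{i+m-1}$, $1\le i\le m+1$, form a basis of the polynomials of degree at most $m$. Homogenize the $w_j$ to binary linear forms; these are pairwise nonproportional. For $2\le t\le m+1$, the form $w_{t-1}$ divides $W_1,\dots,W_{t-1}$ but not $W_t$. This proves independence, and hence the claim.

So the image contains $z^{n-l}\alpha^b$ for $b\le l$ and $1\le l\le n-1$. Taking $l=n$, it also contains $T_r$ and all polynomials in $\alpha$ of degree at most $n-1$. Together these span $\mathcal V_n$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $p\in\mathcal P_n$ be realizable, and let $\zeta\in\CC$ satisfy $\deg p(\zeta,\cdot)=r$. Let $q(z)$ be the minimal polynomial of $\zeta$ over $\R$, of degree $e\in\{1,2\}$. Then $qp\in\mathcal P_{n+e}$ is realizable.
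\end{lemma}
\begin{proof}
Let $p=\Pi(C)$ with $d\Pi_C$ onto. Since $1$ lies in the image of $d\Pi_C$, the matrix $\adj(\zeta I-C(\alpha))$ is nonzero for every $\alpha\in\CC$. So there are $b,c\in\R^n$ such that $c^T\adj(\zeta I-C(\alpha))b$ vanishes at no zero of $p(\zeta,\cdot)$. Let $R$ be a real $e\times e$ matrix with characteristic polynomial $q$, and put
\[
\tilde C=\begin{bmatrix}C&be_1^T\\0&R\end{bmatrix}\in\mathcal L_{n+e}.
\]
Then $\Pi(\tilde C)=qp$ and
\[
\adj(zI-\tilde C)=\begin{bmatrix}q\adj(zI-C)&\adj(zI-C)\,be_1^T\adj(zI-R)\\0&p\adj(zI-R)\end{bmatrix}.
\]
The entries of the first row of $\adj(zI-R)$ span the real polynomials of degree less than $e$. Hence the image of $d\Pi_{\tilde C}$ contains $q\mathcal V_n$. It also contains the product of any such polynomial with $p$ or with an entry of $\adj(zI-C)b$.

Let $\mathbb K=\R(\zeta)$. Evaluation at $z=\zeta$ maps $\mathcal V_{n+e}$ to the polynomials in $\alpha$ over $\mathbb K$ of degree at most $r$, and its kernel is $q\mathcal V_n$. After division by $p(\zeta,\alpha)$, it therefore suffices to show that $\dim_{\mathbb K}S\ge r+1$, where $S$ is the $\mathbb K$-span of $1$ and the entries of $v(\alpha)=(\zeta I-C(\alpha))^{-1}b$.

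Fix a real $\alpha_0$ with $p(\zeta,\alpha_0)\ne0$, and let $\Delta f=(f-f(\alpha_0))/(\alpha-\alpha_0)$. The resolvent identity gives $\Delta v=(\zeta I-C(\alpha_0))^{-1}Bv$, so $\Delta S\subset S$. The function $f=c^Tv\in S$ has a denominator of degree $r$ in lowest terms. Suppose that $\sum_{j<r}\gamma_j\Delta^jf$ is constant. Multiplying by $(\alpha-\alpha_0)^{r-1}$ shows that $f\sum_{j<r}\gamma_j(\alpha-\alpha_0)^{r-1-j}$ is a polynomial. This forces all $\gamma_j=0$. Thus $1,f,\Delta f,\dots,\Delta^{r-1}f$ are independent elements of $S$.
\end{proof}

Fix a compact interval $J\subset(-1,1)$ whose interior is nonempty and contains all critical points of $T_r$. For $p\in\mathcal P_n$, let $\phi(p,\alpha)$ be the logarithm of the largest modulus of a root of $p(\cdot,\alpha)$. Call $p(\cdot,a)$ \emph{simply marginal} if its roots lie in the open unit disk, apart from either one simple root $\pm1$ or one simple nonreal conjugate pair on the unit circle. In that case $\phi$ is real analytic near $(p,a)$.

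\begin{definition}\label{def:ext}
A polynomial $p\in\mathcal P_n$ is \emph{extremal} if it is realizable, $\deg p(1,\cdot)=r$, and there are $k=\kappa(n,r)$ distinct interior points $a_1,\dots,a_k$ of $J$, called \emph{contacts}, such that
\begin{itemize}
\item[i)] $p(\cdot,\alpha)$ is Schur stable for every other $\alpha\in J$,
\item[ii)] each $p(\cdot,a_j)$ is simply marginal, and $\partial_\alpha^2\phi(p,a_j)<0$,
\item[iii)] the linear forms $d_p\phi(p,a_j)$ on $\mathcal V_n$ are linearly independent.
\end{itemize}
\end{definition}

We shall repeatedly use the following consequence of the implicit function theorem. A nondegenerate local maximum in $\alpha$ of an analytic function persists when parameters vary. Its location and value are analytic in the parameters, and the differential of the value is computed with $\alpha$ held fixed. In particular, for $\hat p$ near an extremal $p$, the local maximum $h_j(\hat p)$ of $\phi(\hat p,\cdot)$ near $a_j$ is analytic. Condition iii) says that these \emph{heights} $h_j$ have independent differentials at $p$.

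\begin{lemma}\label{lem:base}
An extremal polynomial exists for $n=r$, and also for $n=r+1$ when $r$ is odd.
\end{lemma}
\begin{proof}
Let $p_0=z^n+T_r(\alpha)$. By Lemma \ref{lem:cyc}, every $p$ near $p_0$ is realizable, and it has $\deg p(1,\cdot)=r$. If $r=1$, then $\kappa(n,r)=0$ and $p_0$ is extremal. Assume $r\ge2$.

On $J$ the polynomial $p_0$ is stable except at the points $c_j=\cos(j\pi/r)$, $1\le j\le r-1$. At $c_j$ its roots in the closed upper half-plane are $\zeta_l=e^{\mathrm il\pi/n}$ with $0\le l\le n$ and $l+j$ odd. There are $\lceil(n+1)(r-1)/2\rceil$ such pairs $(l,j)$. In the cases considered, this number equals $\kappa(n,r)$.

Let $\phi_{lj}(p,\alpha)=\log|z|$, where $z$ is the root near $\zeta_l$ for $(p,\alpha)$ near $(p_0,c_j)$. For $g\in\mathcal V_n$,
\begin{equation}\label{eq:var}
\phi_{lj}(p_0,\alpha)=\frac{\log|T_r(\alpha)|}{n},\qquad d_p\phi_{lj}(p_0,\alpha)\,g=\frac{\re g(z,\alpha)}{nT_r(\alpha)} .
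\end{equation}
Thus $\phi_{lj}(p,\cdot)$ has a nondegenerate maximum $h_{lj}(p)$ at a point $a_{lj}(p)$ near $c_j$.

We first show that the $dh_{lj}$ are independent at $p_0$, using an identity familiar from bivariate Chebyshev interpolation \cite{Xu}. The real part of $z^aT_b(\alpha)$ at $(\zeta_l,c_j)$ is $\cos(al\pi/n)\cos(bj\pi/r)$. For $0\le a\le n$ and $0\le b\le r$ these expressions span all real functions of $(l,j)$, by polynomial interpolation in each cosine. Replacing $(a,b)$ by $(n-a,r-b)$ multiplies the expression by $(-1)^{l+j}=-1$. At least one of the two pairs gives an element of $\mathcal V_n$: take a pair with sum at most $n$, and if it is $(n,0)$ take $(0,r)$ instead. So the numbers $\re g(\zeta_l,c_j)$ can be prescribed freely with $g\in\mathcal V_n$. Independence follows from \eqref{eq:var}.

Hence the equations $h_{lj}=0$ define a manifold through $p_0$. The vector $g=zT_r'(\alpha)\in\mathcal V_n$ is tangent to it, because $T_r'(c_j)=0$. Move along a curve in the manifold with initial velocity $g$. By \eqref{eq:var}, the initial velocity of $a_{lj}$ is
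\[
-\frac{\re(\zeta_l)\,T_r''(c_j)/(nT_r(c_j))}{T_r''(c_j)/(nT_r(c_j))}=-\cos\frac{l\pi}{n}.
\]
These velocities are distinct for distinct $l$. So at points $p\ne p_0$ of the curve close to $p_0$, all the $a_{lj}(p)$ are distinct. Near $c_j$ each $\phi_{lj}(p,\cdot)$ is strictly concave with maximum $0$. On the rest of $J$, stability persists by compactness. Such a $p$ is extremal.
\end{proof}

\begin{lemma}\label{lem:two}
If $\mathcal P_n$ contains an extremal polynomial, then so does $\mathcal P_{n+2}$.
\end{lemma}
\begin{proof}
Let $p$ be extremal, with contacts $a_1,\dots,a_k$. Choose a nonreal $\zeta$ with $|\zeta|=1$ such that $u=p(\zeta,\cdot)$ has degree $r$ and is coprime to $\bar u=p(\bar\zeta,\cdot)$. Only finitely many $\zeta$ are excluded. Indeed, the coefficient of $\alpha^r$ in $p$ is a nonzero polynomial in $z$. Also, at a common zero $\alpha$ of $u$ and $\bar u$, both $\zeta$ and $1/\zeta$ are roots of $p(\cdot,\alpha)$, so $\alpha$ is one of the finitely many zeros of $\prod_{i\le j}(1-\lambda_i\lambda_j)$. Coprimality implies that $u$ has no real zero.

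Put $q=(z-\zeta)(z-\bar\zeta)$ and consider
\[
\tilde p=q\hat p+\eps g\in\mathcal P_{n+2},\qquad g=g_0(\alpha)+zg_1(\alpha),\quad \deg g_0,\deg g_1\le r,
\]
with $\hat p\in\mathcal P_n$ near $p$ and $\eps$ small. For $\alpha\in J$, the polynomial $\tilde p$ has a simple root $z$ near $\zeta$, and $z=\zeta$ when $\eps=0$. So $\log|z|=\eps\,\psi(\hat p,g,\eps,\alpha)$ with $\psi$ analytic. Implicit differentiation gives
\[
\psi(p,g,0,\alpha)=-\frac{R_g(\alpha)}{|u(\alpha)|^2},\qquad R_g=\tfrac12(v\bar u+\bar vu),\qquad v=\frac{g(\zeta,\cdot)}{\zeta q'(\zeta)} .
\]
As $g$ varies, $v$ runs through all complex polynomials of degree at most $r$. By coprimality, the real-linear map $v\mapsto v\bar u+\bar vu$ has kernel $\R\,\mathrm iu$, and so it has rank $2r+1$. Thus $R_g$ runs through all real polynomials of degree at most $2r$.

Choose distinct interior points $b_1,\dots,b_r$ of $J$, different from the $a_j$, and choose $g^*$ with $R_{g^*}=\prod_l(\alpha-b_l)^2$. For $(\hat p,g,\eps)$ near $(p,g^*,0)$, let $H_{k+l}$ be the local maximum of $\psi$ near $b_l$. For $j\le k$, let $H_j$ be the local maximum near $a_j$ of $\log|z|$, where $z$ is the root of $\tilde p$ that continues a unimodular root of $p(\cdot,a_j)$. This root is simple, since $u(a_j)\ne0$.

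At $\eps=0$ we have $H_j=h_j(\hat p)$ for $j\le k$, whatever $g$ is. At $(p,g^*,0)$ the derivative of $H_{k+l}$ in a direction $g$ is $-R_g(b_l)/|u(b_l)|^2$. Hence the differential of $H=(H_1,\dots,H_{k+r})$ with respect to $(\hat p,g)$ is block triangular and surjective. For small $\eps>0$ we can therefore solve $H=0$, with $(\hat p,g)\to(p,g^*)$ as $\eps\to0$, and the differential remains surjective.

For these parameters, the pair of roots near $\zeta,\bar\zeta$ lies in the open disk throughout $J$, except at one point near each $b_l$. The other roots lie in the open disk except at one point near each $a_j$. All these maxima are nondegenerate. The heights are $H_j$ and $\eps H_{k+l}$, so their differentials are independent. The number of contacts is $k+r=\kappa(n+2,r)$. Finally, $\tilde p$ is close to $qp$. It is therefore realizable by Lemma \ref{lem:lift}, and $\deg\tilde p(1,\cdot)=r$ because $q(1)\ne0$.
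\end{proof}

\begin{lemma}\label{lem:one}
Let $r$ be even. If $\mathcal P_n$ contains an extremal polynomial, then so does $\mathcal P_{n+1}$.
\end{lemma}
\begin{proof}
Let $p$ be extremal, with contacts $a_1,\dots,a_k$. Choose distinct interior points $b_1,\dots,b_{r/2}$ of $J$, different from the $a_j$, and consider
\[
\tilde p=(z-1)\hat p+\eps g(\alpha)\in\mathcal P_{n+1},\qquad g=\prod_l(\alpha-b_l)^2 .
\]
If $p(1,a_j)\ne0$, define $H_j(\hat p,\eps)$ as in the preceding proof.

If $p(1,a_j)=0$, then $1$ is a root of $(z-1)p(z,a_j)$ of multiplicity exactly two. For $(\hat p,\eps,\alpha)$ near $(p,0,a_j)$, the polynomial $\tilde p$ is then the product of a stable monic polynomial and a real quadratic $z^2-\tau z+\delta$ close to $(z-1)^2$. Both factors have analytic coefficients, since they are coprime. In this case let $H_j(\hat p,\eps)$ be the local maximum of $\log\delta$. For $\eps>0$ we have $\tilde p(1,\alpha)=\eps g(\alpha)>0$ near $a_j$, so the quadratic is positive at $z=1$. It is also positive at $z=-1$. Hence it is stable where $\delta<1$. Where $\delta=1$ it has a nonreal pair of unimodular roots, and near such a point $\phi=\frac12\log\delta$.

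In both cases $H_j(\hat p,0)=h_j(\hat p)$. For small $\eps>0$ we can therefore choose $\hat p$, tending to $p$ as $\eps\to0$, so that all $H_j$ vanish and their differentials in $\hat p$ are independent. This preserves the $k$ old contacts.

Remove from $J$ small fixed neighbourhoods of those $a_j$ with $p(1,a_j)=0$. On the remainder $p(1,\alpha)>0$, and $\tilde p$ has a simple real root $z$ near $1$ that satisfies
\[
z-1=-\eps g(\alpha)/\hat p(z,\alpha).
\]
This root is less than $1$, apart from nondegenerate maxima equal to $1$ at the points $b_l$. All roots not yet discussed stay in the open disk by compactness. So i) and ii) of Definition \ref{def:ext} hold with $k+r/2=\kappa(n+1,r)$ contacts.

The linear form at $b_l$ is a nonzero multiple of $f\mapsto f(1,b_l)$. These forms are independent, and they vanish on $(z-1)\mathcal V_n$. The forms at the old contacts are independent on $(z-1)\mathcal V_n$. This proves iii). Lemma \ref{lem:lift} with $\zeta=1$ gives realizability, and $\tilde p(1,\cdot)=\eps g$ has degree $r$.
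\end{proof}

These lemmas give the exact count.

\begin{theorem}\label{thm:count}
Extremal polynomials exist for all $n\ge r$. The largest number of stability intervals of a real $n\times n$ pencil $A+\alpha B$ with $\rank B\le r$ is
\[
\kappa(n,r)+1=\begin{cases}rn/2+1,& r\text{ even},\\ \lceil rn/2\rceil,& r\text{ odd}.\end{cases}
\]
It is attained on a segment with stable endpoints and $\rank B=r$. For $r=n$ it equals $\lfloor n^2/2\rfloor+1$.
\end{theorem}
\begin{proof}
Existence follows from Lemmas \ref{lem:base} and \ref{lem:one} for even $r$, and from Lemmas \ref{lem:base} and \ref{lem:two} for odd $r$. A pencil that realizes an extremal $p$ has $\rank B=r$, because $\deg p(1,\cdot)=r$. Its contacts cut $J$ into $\kappa(n,r)+1$ stable pieces, and an affine change of parameter turns $J$ into $[0,1]$. Lemma \ref{lem:upper} is the matching upper bound.
\end{proof}

Multiplying such a pencil by a number slightly larger than $1$ widens the contacts into gaps. The maximum is thus also attained by pencils for which it survives small perturbations with $\rank B\le r$.

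\begin{example}
Let $t=2\alpha-1$ and
\[
C(\alpha)=\begin{bmatrix}t&7/8+t\\7/8-t&0\end{bmatrix}.
\]
On $[0,1]$ we have $\det C<1$ and $1+\det C-|\operatorname{trace}C|=(|t|-\frac38)(|t|-\frac58)$. The stable part of the segment is $[0,\frac3{16})\cup(\frac5{16},\frac{11}{16})\cup(\frac{13}{16},1]$. Three intervals is the maximum for $n=2$.
\end{example}

\section{Smallest order of an eigenvalue test}\label{sec4}

We describe a segment by $x=(A,U,V)\in\R^N$, where $U,V\in\R^{n\times r}$, $B=UV^T$ and $N=n^2+2nr$. A statement holds for \emph{generic} $x$ if it holds outside the zero set of some nonzero polynomial.

\begin{definition}
A \emph{rational eigenvalue test} consists of finitely many square matrices $S_i$ with entries in the rational function field $\R(x)$, together with open or closed half-lines $L_i\subset\R$. It must have the following property: for generic $x$ with $A$ and $A+UV^T$ stable, the segment is stable if and only if no $S_i(x)$ has an eigenvalue in $L_i$. The \emph{total order} of the test is the sum of the orders of the $S_i$.
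\end{definition}

Neither the number of matrices nor the degrees of their entries is restricted. The test in \cite[Theorem 2.8]{Y} has total order $n(n+1)$. Theorem \ref{thm:test} gives a test of total order $r(n+1)$. Its change of basis is rational: if $V^T=[\,V_1\ V_2\,]$ with $V_1$ invertible, one can use $\left[\begin{smallmatrix}I&-V_1^{-1}V_2\\0&I\end{smallmatrix}\right]$.

We shall show that each independent contact costs any test two units of order. The next lemma is the algebraic part of the argument. The idea of changing the signs of independent infinitesimals comes from the use of fans to bound the number of inequalities that describe a semialgebraic set \cite{ABR}.

\begin{lemma}\label{lem:alg}
Let $Q(s;\xi_1,\dots,\xi_N,y)$ be a real polynomial, and let $k\le N$. Let $\omega_1,\dots,\omega_N>0$ be linearly independent over $\mathbb Q$. Let each of $y_0,\dots,y_k\in\R$ be transcendental over the field $\mathbb F$ generated by the coefficients of $Q$. For $\sigma\in\{\pm1\}^N$ put
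\[
Q_{\sigma,j}(s)=Q(s;\sigma_1\eps^{\omega_1},\dots,\sigma_N\eps^{\omega_N},y_j).
\]
Suppose that for every $\sigma$ and all small $\eps>0$,
\begin{itemize}
\item[i)] $Q_{\sigma,0}$ has no real root,
\item[ii)] for $1\le j\le k$, $Q_{\sigma,j}$ has a real root if and only if $\sigma_j=1$.
\end{itemize}
Then $\deg_sQ\ge4k$.
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_i\mathbb Z\omega_i$ and $G=\sum_i\mathbb Q\omega_i$. Let $\mathbb H$ be the field of formal series $\sum_{g\in G}c_g\eps^g$ with complex coefficients and well-ordered support. Since $G$ is divisible, $\mathbb H$ is algebraically closed \cite{Mac}. Hence its subfield $\mathbb H_\R$ of series with real coefficients is real closed. The sign of such a series is the sign of its first coefficient, and for a finite sum this is also its sign at small real $\eps>0$.

By the Tarski--Seidenberg theorem \cite[Section 1.4]{BCR}, the existence of a root of a polynomial in a real closed field is a Boolean combination of sign conditions on integer polynomials in its coefficients. The combination does not depend on the field. So i) and ii) remain true for roots in $\mathbb H_\R$.

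By a character we mean a homomorphism from $G$ to the unit circle. A homomorphism from a subgroup of $G$ to the circle extends to a character, because the circle is divisible. Each character $\chi$ defines an automorphism of $\mathbb H$ that preserves supports:
\[
\chi*\sum c_g\eps^g=\sum\chi(g)c_g\eps^g .
\]
Write $\mathbf 1=(1,\dots,1)$. If $\chi(\omega_i)=\sigma_i$ for all $i$, this automorphism takes roots of $Q_{\mathbf 1,j}$ to roots of $Q_{\sigma,j}$. Let $Z$ be the set of roots in $\mathbb H$ of the polynomial $Q_{\mathbf 1,0}$, which is nonzero by i). For $s\in\mathbb H$, let $\Gamma(s)$ be the group generated by $\Gamma$ and the support of $s$. We show in three steps that $|Z|\ge4k$.

\emph{Step 1: for $1\le j\le k$ there is $s_j\in Z$ with $\omega_j/2\in\Gamma(s_j)$.} By ii), $Q_{\mathbf 1,j}$ has a root $s\in\mathbb H_\R$. Suppose $\omega_j/2\notin\Gamma(s)$. Then $\omega_j$ is nonzero in $\Gamma(s)/2\Gamma(s)$, which is a vector space over the field with two elements. So some character $\chi$ takes only the values $\pm1$ on $\Gamma(s)$ and has $\chi(\omega_j)=-1$. Then $\chi*s\in\mathbb H_\R$ is a root of some $Q_{\sigma,j}$ with $\sigma_j=-1$, contrary to ii). Hence $\omega_j/2\in\Gamma(s)$.

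By transcendence there is an isomorphism $\mathbb F(y_j)\to\mathbb F(y_0)$ that fixes $\mathbb F$ and sends $y_j$ to $y_0$. These fields are countable, so it extends to an automorphism of $\CC$. Applying that automorphism to every coefficient of $s$ gives an element $s_j\in Z$ with the same support.

\emph{Step 2: conjugate roots lie in different orbits.} The group of characters that are trivial on $\Gamma$ acts on $Z$. Coefficientwise conjugation also preserves $Z$. Suppose that $\bar s=\psi*s$ for some $s=\sum c_g\eps^g\in Z$ and some $\psi$ trivial on $\Gamma$. Put $\chi(g)=\psi(g/2)$. Then $\chi^2=\psi$, so $\chi(\omega_i)=\pm1$ for all $i$, and
\[
\overline{\chi(g)c_g}=\chi(g)^{-1}\psi(g)c_g=\chi(g)c_g .
\]
Thus $\chi*s\in\mathbb H_\R$ is a root of some $Q_{\sigma,0}$, contrary to i).

\emph{Step 3: counting.} Suppose that a group $\Lambda$ equals $\Gamma(s_j)$ for exactly $t\ge1$ indices $j$, and let $s$ be one of these $s_j$. A character trivial on $\Gamma$ can take arbitrary signs at the corresponding $t$ elements $\omega_j/2\in\Lambda$. Two such characters that have the same effect on $s$ agree on $\Lambda$. So the orbit of $s$ has at least $2^t$ elements, and the same holds for $\bar s$. By Step 2, $Z$ has at least $2^{t+1}\ge4t$ elements whose group is $\Lambda$. Summing over the distinct groups $\Lambda$ gives $|Z|\ge4k$.
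\end{proof}

\begin{theorem}\label{thm:lower}
Every rational eigenvalue test has total order at least $2\kappa(n,r)$. This is at least $rn-2$, and it equals $rn$ for even $r$.
\end{theorem}
\begin{proof}
Consider a test of total order $m$. Replacing each $S_i$ by $\pm S_i+c_iI$, we may assume that each $L_i$ is $(0,\infty)$ or $[0,\infty)$. In the second case $\det S_i\not\equiv0$, because the stable segments form a nonempty open set. Multiply the characteristic polynomials $\det[\tau I-S_i]$, clear denominators, and remove all factors $\tau$. This gives a polynomial $P(\tau;x)$ with $\deg_\tau P\le m$ and $P(0;x)\not\equiv0$. There is then a nonzero polynomial $D(x)$ such that, whenever $D(x)\ne0$ and both endpoints are stable,
\begin{equation}\label{eq:P}
\text{the segment is not stable}\iff P(s^2;x)\text{ has a real root }s .
\end{equation}

Let $k=\kappa(n,r)$. By Theorem \ref{thm:count} there is a point $x^0$ whose characteristic polynomial is extremal and at which $x\mapsto\det[zI-A-\alpha UV^T]\in\mathcal P_n$ is a submersion. The heights $h_1,\dots,h_k$ thus have independent differentials as functions of $x$. Choose affine coordinates $\xi$ on $\R^N$, centred at $x^0$, such that
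\[
h_j=\xi_j+O(|\xi|^2)\qquad(1\le j\le k).
\]
Choose $\ell>0$ and nonempty open intervals $Y_0,\dots,Y_k$ as follows. For $y\in Y_0$, the window $[y,y+\ell]$ lies in $J$ and contains no contact. For $y\in Y_j$ with $j\ge1$, it lies in $J$, has $a_j$ in its interior, and contains no other contact. The part of the pencil over this window is the segment described by
\[
x[y]=(A+yUV^T,\ \ell U,\ V).
\]
Put $Q(s;\xi,y)=P(s^2;x(\xi)[y])$. Choose $y_j\in Y_j$ transcendental over the countable field generated by the coefficients of $Q$. Choose rationally independent $\omega_1,\dots,\omega_N\in(1,2)$, and substitute $\xi_i=\sigma_i\eps^{\omega_i}$.

The map $x\mapsto x[y_j]$ is a bijection, so $D(x(\xi)[y_j])$ is a nonzero polynomial in $\xi$. Distinct monomials give distinct powers of $\eps$, so it does not vanish for small $\eps>0$. For such $\eps$, the endpoints of all $k+1$ windows are stable, and so is the whole window at $y_0$. For $j\ge1$ the window at $y_j$ is stable exactly when $h_j<0$. Since $h_j=\sigma_j\eps^{\omega_j}+O(\eps^2)$, this means $\sigma_j=-1$. By \eqref{eq:P}, the hypotheses of Lemma \ref{lem:alg} hold. Hence $2m\ge\deg_sQ\ge4k$.
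\end{proof}

The matrices of Theorem \ref{thm:test} also give the stability margin. Among constructions with this property, their total order is exactly minimal.

\begin{theorem}\label{thm:margin}
Let $S$ be a square matrix over $\R(x)$. Suppose that $1/\alpha_*$ is an eigenvalue of $S(x)$ for generic $x$ with $A$ stable and $\alpha_*<\infty$. Then $S$ has order at least $r(n+1)$. If $S$ is block diagonal, then one of its blocks has order at least $r(n-1)$.
\end{theorem}
\begin{proof}
Let $f(X)$ be one of $\det[I-X]$, $\det[I+X]$ and $\nu(X)$. We first check that $f$ is irreducible. The group $SL_n(\CC)$ acts by similarity and fixes $f$. It is connected and equals its commutator subgroup, so it fixes each irreducible factor of $f$. Since diagonalizable matrices are dense, each factor restricts to a nonconstant symmetric polynomial on diagonal matrices. There $f$ is a product of distinct irreducible factors $1-\lambda_i$, $1+\lambda_i$ or $1-\lambda_i\lambda_j$, which the symmetric group permutes transitively. So $f$ has only one factor.

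The substitution $A\mapsto A+\alpha UV^T$ is an automorphism of $\R[x,\alpha]$. Hence the three polynomials $f(A+\alpha UV^T)$ are irreducible and pairwise nonproportional. Their degrees in $\alpha$ are at least $r$, $r$ and $r(n-1)$, as the choice $A=\frac12I$, $UV^T=\diag(I_r,0)$ shows. By Gauss's lemma they are irreducible and pairwise coprime in $\R(x)[\alpha]$.

Now consider the three pencils
\[
\diag(\alpha,0,\dots,0),\qquad \diag(-\alpha,0,\dots,0),\qquad \diag\left(\begin{bmatrix}0&1\\-\alpha&0\end{bmatrix},0,\dots,0\right).
\]
Each has a direction of rank one. For each of them the corresponding $f$ equals $1-\alpha$, while the other two are positive on $[0,2]$. For all nearby $x$, the margin $\alpha_*$ is therefore a zero of that $f$. So each $f(A+\alpha UV^T)$ shares a zero with $\det[I-\alpha S(x)]$ for all $x$ in some nonempty open set. This rules out a B\'ezout identity between them over $\R(x)$. By irreducibility, each of the three polynomials divides $\det[I-\alpha S]$, and hence so does their product. This gives the first assertion. If $S$ is block diagonal, the third polynomial divides the determinant of a single block, which gives the second.
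\end{proof}

\begin{example}
Let $r=1$ and let both endpoints be stable. Then $\det[I\mp C(\alpha)]$ is affine in $\alpha$ and positive at $0$ and $1$, so condition i) of Theorem \ref{thm:test} holds automatically. The matrix $M_1$ alone is a test of order $n-1$, as in the polynomial case \cite{AB}. For odd $n$ we have $n-1=2\kappa(n,1)$, so the bound of Theorem \ref{thm:lower} is attained. Computing the margin requires order $n+1$ by Theorem \ref{thm:margin}.
\end{example}

\section{Conclusion}

For a segment whose endpoints differ by a matrix of rank at most $r$, three matrices of orders $r$, $r$ and $r(n-1)$ decide Schur stability and give the stability margin. No rational construction of smaller total order has the reciprocal of the margin among its eigenvalues. We have also found the exact maximal number of stability intervals for every $n$ and $r$.

For tests that only decide stability, the least total order lies between $2\kappa(n,r)\ge rn-2$ and $r(n+1)$. It is therefore $rn\,(1+O(1/n))$, uniformly in $r$. In particular, without a rank restriction no rational eigenvalue test has total order below $n^2-1$. We have not determined the exact minimum for such tests, except when $r=1$ and $n$ is odd.

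\begin{thebibliography}{99}

\bibitem{AB} J. E. Ackermann and B. R. Barmish. Robust Schur stability of a polytope of polynomials. \emph{IEEE Transactions on Automatic Control}, 33:984--986, 1988.

\bibitem{ABR} C. Andradas, L. Br\"ocker, and J. M. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, Berlin, 1996.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{BMM} J. Bu, A. Mesbahi, and M. Mesbahi. On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451, 2019.

\bibitem{DCH} Z. Duan, G. Chen, and L. Huang. Disconnected synchronized regions of complex dynamical networks. arXiv:0706.2899, 2007.

\bibitem{Fuller} A. T. Fuller. Conditions for a matrix to have only characteristic roots with negative real parts. \emph{Journal of Mathematical Analysis and Applications}, 23:71--98, 1968.

\bibitem{GSD97} R. Ghosh, S. Sen, and K. B. Datta. Block bialternate sum with applications to computation of stability bounds. \emph{Kybernetika}, 33:445--461, 1997.

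\bibitem{GSD99} R. Ghosh, S. Sen, and K. B. Datta. Method for evaluating stability bounds for discrete-time singularly perturbed systems. \emph{IEE Proceedings -- Control Theory and Applications}, 146:227--233, 1999.

\bibitem{GP} E. N. Gryazina and B. T. Polyak. Stability regions in the parameter space: $D$-decomposition revisited. \emph{Automatica}, 42:13--26, 2006.

\bibitem{HS} D. Hershkowitz and H. Schneider. On the inertia of intervals of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 11:565--574, 1990.

\bibitem{Mac} S. Mac Lane. The universality of formal power series fields. \emph{Bulletin of the American Mathematical Society}, 45:888--890, 1939.

\bibitem{MD} D. Mustafa and T. N. Davidson. Block bialternate sum and associated stability formulae. \emph{Automatica}, 31:1263--1274, 1995.

\bibitem{STA} L. Saydy, A. L. Tits, and E. H. Abed. Guardian maps and the generalized stability of parametrized families of matrices and polynomials. \emph{Mathematics of Control, Signals, and Systems}, 3:345--371, 1990.

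\bibitem{Soh} C. B. Soh. Schur stability of convex combinations of matrices. \emph{Linear Algebra and its Applications}, 128:159--168, 1990.

\bibitem{Xu} Y. Xu. Lagrange interpolation on Chebyshev points of two variables. \emph{Journal of Approximation Theory}, 87:220--238, 1996.

\bibitem{Y} \c{S}. Y{\i}lmaz. Schur stability of matrix segment via bialternate product. arXiv:2406.18973, 2024.

\end{thebibliography}

\end{document}
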